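# Learning Curves from Finitely Many Replicas

Claude

*Autonomous unpublished manuscript*

## Abstract

The annealed theory of learning curves uses the probability that two functions agree on a random input. The replica method uses the probability that $n$ functions agree. We determine how much these probabilities say about noise-free learning, for arbitrary function classes, input distributions and priors.

Up to a slight rescaling of the axes, they fix the Gibbs learning curve to within $O(1/n^2)$, whatever the dimension and the sample size. In the thermodynamic limit they fix the Gibbs, Bayes and minimax curves exactly. At error $\epsilon$ they fix the sample complexity up to a factor of order $\log(2+1/(n^2\epsilon))$, and we prove a matching lower bound. Thus about $\epsilon^{-1/2}$ replicas are necessary and sufficient for a theory that is tight up to constants in all cases. The main limitation is that our theorems compare learning problems and give no closed form for the curve.

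As an example, we show that Ising perceptrons of every order have the same scaled learning curve.

## 1 Introduction

In the theory of Haussler, Kearns, Seung and Tishby [7], a learning curve is bounded by setting the number of hypotheses of error $\epsilon$ against the probability $(1-\epsilon)^m$ that one of them survives $m$ examples. The bounds are rigorous and can display phase transitions, but they are not exact. For the Ising perceptron they place the transition at 1.448 examples per weight, while the true value is about 1.25 [5, 2]. The authors regarded a theory that is tight for every class and distribution as possibly out of reach. They also set aside the replica method [17], which aims at exact curves, because its interchange of limits had not been justified.

The two approaches start from different information. The number $1-\epsilon$ is the probability that two functions, a teacher and a student, agree. The bounds for a fixed distribution based on metric entropy [3], doubling dimension [4] and Hellinger distances [8] also depend only on pairs of functions. A replica calculation starts from the probability that $n$ functions agree. It evaluates this quantity for fixed $n$ as the dimension tends to infinity, and consults the input distribution no further.

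This leaves a question that comes before any choice of ansatz. Is the learning curve determined by these agreement probabilities at all? If it is, how large must $n$ be? A version space can contain exponentially many hypotheses, so $n$ might have to grow with the dimension.

We show that it does not. Suppose that two problems have the same agreement probabilities of order $n$, and let $G$ and $G'$ be their Gibbs learning curves under a common prior. Then for $0<\gamma\le1$,
$$G(m+\lceil\gamma m\rceil)\le(1+\gamma)\,G'(m)+\frac{160}{\gamma^2n^2}.$$
The class may be infinite and need have no structure. The inequality is stable under approximate agreement, so one may send the dimension to infinity first and $n$ afterwards. Below error $1/n^2$ the curves can separate. We show that the largest possible ratio of sample complexities at error of order $\epsilon$ is
$$\Theta\!\left(\log\left(2+\frac1{n^2\epsilon}\right)\right).$$
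In particular, no refinement of metric entropy characterizes the sample complexity for a fixed distribution up to constants. Even with $\epsilon^{-0.49}$ replicas, the worst-case loss has the same order as with two.

The closest earlier results are universality theorems for models built on linear projections of the input. Korada and Montanari [10] applied Lindeberg's exchange argument to mutual information. Barbier et al. [2] proved the replica formula for generalized linear models with independent input coordinates, and read off the generalization error by adding noisy examples. Nakajima and Sun [14] proved universality for Ising perceptrons. Montanari and Saeed [13] reduced universality of empirical error minimization to a central limit theorem for finitely many projections, by polynomial approximation. Quadratic networks and matrix sensing are treated in [11, 19]. We use the exchange, the noisy examples and the polynomial approximation. Here they are applied with no linear structure and no Gaussian reference model, and we obtain the optimal dependence on $n$ and $\epsilon$.

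The sharp result rests on two further ideas. The first is that knowing only $n$ replicas costs no more than label noise of rate $O(1/n^2)$. The second is a way to measure the cost of this noise in a single step, by describing the clean labels relative to a draw from the final posterior.

We also mark the limits of the replica approach. The integer moments of the size of the version space do not determine the learning curve. For the worst empirical minimizer with a fixed target, which is the quantity bounded in [7], finitely many replicas suffice only if a small tolerance in the training error is allowed.

## 2 The Realizable Case

A *problem* $P$ consists of an input distribution $D$ and a jointly measurable family of $\{0,1\}$-valued functions $h_\theta$, indexed by a standard Borel space $\Theta$. We write $d(\theta_1,\theta_2)=\Pr_x[h_{\theta_1}(x)\ne h_{\theta_2}(x)]$. A teacher $\theta$ is drawn from a prior $\pi$ and labels a sample $S_m$ of $m$ independent inputs. The posterior $\rho_m$ is $\pi$ conditioned on the version space.

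For a probability measure $\rho$ on $\Theta$ and a function $\varphi$ on $[0,1]$, put
$$p_\rho(x)=\rho\{\theta:h_\theta(x)=1\},\qquad \langle\varphi\rangle_\rho=\mathbf E_x\,\varphi(p_\rho(x)).$$
If $\varphi$ is concave, Jensen's inequality shows that $\mathbf E\langle\varphi\rangle_\rho$ can only decrease when the posterior $\rho$ is computed from more data. We use this fact repeatedly.

The Gibbs algorithm outputs a draw $\theta^*$ from the posterior, and the Bayes algorithm takes the posterior majority vote [6]. Their expected errors are
$$G(m)=\mathbf E\,d(\theta,\theta^*)=\mathbf E\langle 2p(1-p)\rangle_{\rho_m},\qquad B(m)=\mathbf E\langle\min(p,1-p)\rangle_{\rho_m}.$$
Thus $G/2\le B\le G$.

The minimax error $R(m)$ is the smallest expected error that a randomized algorithm knowing $D$ can guarantee for every teacher. We have $R(m)=\sup_\pi B(m)$ by the minimax theorem, since the prediction rules form a weak-* compact convex set on which the error at each teacher is continuous and affine. All three curves are nonincreasing.

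Throughout, $u=1-2p$, logarithms are natural, and $\mathcal H$ is the binary entropy function. We call $\varphi$ *symmetric* if $\varphi(p)=\varphi(1-p)$. Sample sizes that are not integers are rounded down.

### 2.1 Agreement probabilities

The *agreement probability of order $n$* is
$$a_n(\theta_1,\dots,\theta_n)=\Pr_x[h_{\theta_1}(x)=\dots=h_{\theta_n}(x)].$$
The function $-\log a_2$ is the energy of [7], and $-\log a_n$ is the energy of the replica method. Indeed, if $V$ is the prior mass of the version space, then
$$\mathbf E\,V^{n-1}=\int a_n^m\,d\pi^{\otimes n}.\tag{1}$$

Let $P'$ be a second problem with the same index set and prior. Its inputs may be of an entirely different kind. We mark its quantities with primes, and set
$$\delta_n=\sup_{\Theta^n}|a_n-a_n'|.$$
Arguments may be repeated, so $\delta_n$ is nondecreasing in $n$. We always take $n\ge2$, and write $C_n$ for constants that depend only on $n$.

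The symmetric polynomials of degree at most $n$ are spanned by the constants and the functions $p^j+(1-p)^j$ with even $j\le n$. Moreover $\langle p^j+(1-p)^j\rangle_\rho=\int a_j\,d\rho^{\otimes j}$. Hence each such polynomial $\varphi$ has a constant $C(\varphi)$ with
$$|\langle\varphi\rangle_\rho-\langle\varphi\rangle'_\rho|\le C(\varphi)\,\delta_n\quad\text{for every }\rho.\tag{2}$$

If the teacher has law $\rho$, one example carries information $\langle\mathcal H\rangle_\rho$ about it. Lemma 11(a) of the Appendix gives a symmetric polynomial $\varphi$ of degree at most $n$ with $0\le\mathcal H-\varphi\le40/n^2$. Therefore
$$\Delta:=\sup_\rho|\langle\mathcal H\rangle_\rho-\langle\mathcal H\rangle'_\rho|\le\frac{40}{n^2}+C_n\delta_n.\tag{3}$$

### 2.2 Exchanging examples

Let $U$ be an additional observation, independent of the samples given $\theta$. Pass from $S_m$ to $S_m'$ by exchanging one example at a time. By the chain rule, each exchange alters the information about $\theta$ given $U$ by $\mathbf E[\langle\mathcal H\rangle'_\rho-\langle\mathcal H\rangle_\rho]$. Here $\rho$ is the posterior given $U$ and the other $m-1$ examples. Thus
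$$|I(\theta;S_m\mid U)-I(\theta;S'_m\mid U)|\le m\Delta,$$
and the same holds without $U$. Since $I(\theta;U\mid S)=I(\theta;U)+I(\theta;S\mid U)-I(\theta;S)$, we obtain
$$I(\theta;U\mid S_m)\le I(\theta;U\mid S_m')+2m\Delta.\tag{4}$$

We now choose $U$ so that its information measures generalization error. Let it consist of $k$ examples of $P$ whose labels are flipped independently with probability $(1-b)/2$, where $0<b<1$. One such example carries information $\langle J_b\rangle_\rho$, where
$$J_b(p)=\mathcal H\!\left(\frac{1-bu}2\right)-\mathcal H\!\left(\frac{1-b}2\right)=\sum_{j\ge1}\frac{b^{2j}(1-u^{2j})}{2j(2j-1)}.\tag{5}$$

Expand both sides of (4) by the chain rule. On the left, each posterior is computed from data that could be simulated from $m+k$ clean examples of $P$. On the right, each is computed from data that include $S_m'$. As $J_b$ is concave,
$$\mathbf E\langle J_b\rangle_{\rho_{m+k}}\le\mathbf E\langle J_b\rangle_{\rho'_m}+\frac{2m\Delta}k.\tag{6}$$

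The function $J_b$ vanishes at $0$ and $1$, and its second derivative in $p$ is $-4b^2/(1-b^2u^2)$. It follows that
$$b^2\cdot2p(1-p)\le J_b(p)\le\frac{b^2}{1-b^2}\cdot2p(1-p).$$
Also $\langle2p(1-p)\rangle_\rho=1-\int a_2\,d\rho^{\otimes2}$, which differs from its primed version by at most $\delta_2$. So (6) gives
$$G(m+k)\le\frac{G'(m)+\delta_2}{1-b^2}+\frac{2m\Delta}{kb^2}.$$
Taking $b^2=\gamma/(1+\gamma)$ and $k=\lceil\gamma m\rceil$, and using (3), we arrive at our first result.

**Theorem 1** *For any two problems on the same index set, any prior, any $m\ge1$ and any $0<\gamma\le1$,*
$$G(m+\lceil\gamma m\rceil)\le(1+\gamma)\,G'(m)+\frac1{\gamma^2}\left(\frac{160}{n^2}+C_n\delta_n\right).$$

### 2.3 The thermodynamic limit

Consider sequences of problems $P_N,P'_N$ on index sets $\Theta_N$, with priors $\pi_N$. We call them *replica equivalent* if $\delta_n\to0$ as $N\to\infty$ for each fixed $n$. No rate of convergence is required, and the scaling function $t(N)\to\infty$ below is arbitrary.

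**Theorem 2** *Let $P_N$ and $P_N'$ be replica equivalent, and let $\mathcal E$ be any of the curves $G,B,R$. For all $\alpha>\alpha'>0$,*
$$\limsup_{N\to\infty}\big[\mathcal E_N(\alpha t(N))-\mathcal E'_N(\alpha't(N))\big]\le0.$$
*Consequently, if the scaled learning curve of one sequence converges, that of the other converges to the same limit wherever the limit is continuous.*

**Proof:** For $G$, apply Theorem 1 and let $N\to\infty$, then $n\to\infty$, then $\gamma\to0$.

For $B$, pass to a subsequence that attains the upper limit. Consider the law of $u^2=(1-2p_\rho(x))^2$, where $x$ is a fresh input and $\rho$ is the posterior after $s\,t(N)$ examples. Each moment of this law is nondecreasing in $s$. By Helly's theorem we may assume that all moments converge at every $s>0$, in both problems. Call the limiting laws $\mu_s$ and $\mu_s'$.

By (3), $\Delta\to0$. By (2) and the uniform convergence of (5), $\langle J_b\rangle_\rho-\langle J_b\rangle'_\rho\to0$ uniformly in $\rho$. Regard $J_b$ as a function of $u^2$. Then (6) gives
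$$\int J_b\,d\mu_s\le\int J_b\,d\mu'_{s'}\qquad(s>s'),$$
and likewise with the two problems interchanged.

Choose $s\in(\alpha',\alpha)$ at which all the limiting moments are continuous. This excludes only countably many values. Then $\int J_b\,d\mu_s=\int J_b\,d\mu'_s$ for every $b$. Comparing coefficients in (5), the two laws have the same moments, so they are equal. The Bayes error is the mean of $(1-|u|)/2$. Hence the two Bayes errors have the same limit at $s$, and monotonicity gives the claim.

For $R$, apply the result for $B$ with priors that are within $o(1)$ of least favorable for $P_N$ at sample size $\alpha t(N)$. The last assertion follows by using the inequality in both directions. □

In particular, replica equivalent problems have their phase transitions at the same places, with jumps of the same height.

### 2.4 Analysis of the higher-order Ising perceptron

Fix $r\ge2$ and let $M=\binom Nr$. The Ising perceptron of order $r$ has a weight $w_I=\pm1$ for each $r$-element set $I\subseteq\{1,\dots,N\}$. It outputs the sign of
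$$Z_w(x)=M^{-1/2}\sum_Iw_I\prod_{i\in I}x_i,$$
with any fixed convention at zero. The prior on $w$ and the distribution of $x\in\{-1,1\}^N$ are uniform. Replica treatments of higher-order perceptrons, such as [20], handle these sums as Gaussian. This needs justification, since the $M$ monomials are generated from only $N$ random bits.

**Corollary 3** *With $m=\alpha M$ examples, the limiting Gibbs and Bayes curves of this problem agree, at their continuity points, with those of the ordinary Ising perceptron with $M$ weights and Gaussian inputs.*

The latter curves are given by the replica formula [5, 2]. So at every order the error jumps to zero at $\alpha\approx1.25$.

**Proof:** We use three known facts about homogeneous multilinear forms of fixed degree and unit variance.

1. With standard Gaussian inputs, the fourth moment is at least 3 [15, Chapter 5].
2. With Gaussian inputs, if finitely many sequences of forms have fourth moments tending to 3 and covariance matrix tending to $\Gamma$, they converge jointly to $\mathcal N(0,\Gamma)$. This combines the theorems of Nualart–Peccati and Peccati–Tudor [15, Chapters 5 and 6].
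3. A sequence of forms that is asymptotically standard normal with Gaussian inputs is also so with uniform $\pm1$ inputs [16].

With Gaussian inputs, the average of $\mathbf E_xZ_w^4$ over $w$ is at most $3M^{-2}\sum_{I,I'}3^{|I\cap I'|}$, which tends to 3. By fact 1 and Markov's inequality, there are sets $\Theta_N$ of prior mass $1-o(1)$ on which $\mathbf E_xZ_w^4\to3$ uniformly.

Take any sequence of $n$-tuples from $\Theta_N$. Along a subsequence, the overlaps $w^i\cdot w^j/M$ converge to a matrix $\Gamma$. By fact 2, the forms converge jointly to $\mathcal N(0,\Gamma)$ with Gaussian inputs. They do so with $\pm1$ inputs as well: apply fact 3 to each linear combination of nonzero limiting variance, and note that the other combinations tend to zero.

The fields of the ordinary perceptron with the same weights have the same limit. Each coordinate of this limit is nonzero almost surely, so the two agreement probabilities converge to the same number. The tuples were arbitrary, and hence the two problems restricted to $\Theta_N$ are replica equivalent.

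Finally, restricting the prior to $\Theta_N$ changes $B$ and $G$ by $o(1)$. This is because $B$ and $G/2$ are the minimum prior averages of the zero-one and squared prediction losses, which are bounded. Theorem 2 completes the proof. □

### 2.5 Relating replicas to label noise

Theorem 1 says little about errors below $1/n^2$. To reach them we compare variances, in the manner of the $\chi^2$ comparisons of channels in [12, 1]. Assume that $\delta_n=0$, so that in particular $d=d'$.

Let $f$ be a bounded function on $\Theta$, let the teacher have law $\rho$, and put $c(x)=\operatorname{Cov}_\rho(f(\theta),h_\theta(x))$. Observing a binary variable $y$ reduces the expected variance of $f$ by $\operatorname{Cov}(f,y)^2/\operatorname{Var}(y)$. So one example with flip probability $(1-b)/2$ reduces it by
$$\mathbf E_x\left[c(x)^2\,\frac{4b^2}{1-b^2u^2}\right],\qquad u=1-2p_\rho(x).\tag{7}$$
A clean example is the case $b=1$, with the integrand read as zero when $u=\pm1$.

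Let $Q$ be a symmetric polynomial of degree at most $n-2$. Choose a symmetric polynomial $\varphi$ with $\varphi''=Q$, and put $\rho_s=(1+s(f-\mathbf E_\rho f))\rho$ for small $s$. Then $p_{\rho_s}=p_\rho+sc$, so
$$\mathbf E_x[c(x)^2Q(p_\rho(x))]=\frac{d^2}{ds^2}\langle\varphi\rangle_{\rho_s}\Big|_{s=0}.\tag{8}$$
By (2), this quantity is the same in both problems.

Lemma 11(b) provides such a $Q$, and a number $b$ with $\eta_n=(1-b)/2\le20/n^2$, for which
$$\frac{4b^2}{1-b^2u^2}\le Q(p)\le\frac4{1-u^2}.$$
Hence a clean example of $P$ reduces the variance at least as much as an example of $P'$ with noise rate $\eta_n$.

This holds for every $\rho$. We may therefore exchange examples one at a time, taking $\rho$ to be the posterior given all the other data. The Gibbs error is twice the expected posterior variance of $f(\theta)=h_\theta(x_0)$, averaged over a test input $x_0$. This establishes the following.

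**Theorem 4** *If $\delta_n=0$, the Gibbs error from $m$ clean examples of $P$ is at most the Gibbs error from $m$ examples of $P'$ with label noise of rate $\eta_n\le20/n^2$. This remains true if the same additional data, independent of these examples given the teacher, are supplied on both sides.*

### 2.6 Small-error asymptotics

**Theorem 5** *There is an absolute constant $C$ with the following property. Let $\delta_n=0$, let $0<\epsilon\le1$, and put*
$$\Lambda=\log\left(2+\frac1{n^2\epsilon}\right).$$
*If $m\ge\Lambda$ and $G'(m)\le\epsilon$, then $G(C\Lambda m)\le6\epsilon$.*

This holds for every prior, so $R'(m)\le\epsilon/2$ likewise implies $R(C\Lambda m)\le6\epsilon$.

**Proof:** Write $K=e^\Lambda\ge2$ and $\eta=\eta_n$, so that $\eta\le20K\epsilon$. We use three samples, independent given $\theta$.

- $T$ consists of $2m$ clean examples of $P$, together with a Gibbs draw $\theta_0$ computed from them. Theorem 1 with $\gamma=1$ gives $r_0:=\mathbf E\,d(\theta,\theta_0)\le160K\epsilon$.
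- $W$ consists of $k$ clean examples of $P$, with $k$ specified below.
- $\tilde S_j$ consists of $j$ examples of $P'$ with noise rate $\eta$.

Let $g_j$ be the Gibbs error from $(T,W,\tilde S_j)$. By Theorem 4 it suffices to show, with $k=O(\Lambda m)$, that $g_j\le6\epsilon$ for some $j\le15m$.

If $g_j\le g_{j-1}/2$ for all $j\in[m,15m]$, then $g_{15m}\le2^{-14\Lambda}\cdot160K\epsilon\le\epsilon$. Otherwise fix $j$ in this range with $g_{j-1}\le2g_j$, and write $g=g_j$. We may assume $g\ge\epsilon$.

Let $Y$ be the vector of clean labels underlying $\tilde S_j$. Let $\hat\theta$ be a Gibbs draw computed from these $j$ clean examples alone, so that $\mathbf E\,d(\theta,\hat\theta)\le\epsilon$. Let $\theta^*$ be a Gibbs draw computed from $(T,W,\tilde S_j)$. Both draws use fresh randomness. Put $\mathcal G=(\theta^*,T,\tilde S_j)$.

*Step 1: bounding the error by an entropy.* The joint law of $\theta^*$ and the data is that of $\theta$ and the data. So, given $\mathcal G$, the sample $W$ consists of $k$ independent examples labeled by $\theta^*$. If $L_W(\vartheta)$ counts the mistakes on $W$ of a fixed hypothesis $\vartheta$, then
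$$\mathbf E[e^{-L_W(\vartheta)}\mid\mathcal G]=\big(1-(1-e^{-1})d(\vartheta,\theta^*)\big)^k\le e^{-k\,d(\vartheta,\theta^*)/2}.$$
Apply the Donsker–Varadhan inequality conditionally on $\mathcal G$, as in the information bounds of [21]. It gives
$$\mathbf E\left[\tfrac k2\,d(\hat\theta,\theta^*)-L_W(\hat\theta)\right]\le I(\hat\theta;W\mid\mathcal G)\le H(Y\mid\mathcal G).$$
The second inequality holds because, given $\mathcal G$, the draw $\hat\theta$ is a randomized function of $Y$.

Now $W$ and $\hat\theta$ are independent given $\theta$, so $\mathbf EL_W(\hat\theta)\le k\epsilon$. By the triangle inequality,
$$g\le3\epsilon+\frac2kH(Y\mid\mathcal G).\tag{9}$$

*Step 2: bounding the entropy.* Consider one example $(x_i,\tilde Y_i)$ of $\tilde S_j$, and let $Y_i^*$ be the label that $\theta^*$ gives it. Let $\chi$ be the indicator of $Y_i\ne Y_i^*$. Let $A$ be the indicator that $\theta_0$ disagrees with $\tilde Y_i$. Both $Y_i^*$ and $A$ are determined by $\mathcal G$, so $H(Y_i\mid\mathcal G)\le H(\chi\mid A)$. We claim that
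$$\Pr[\chi=1]\le2g,\qquad\Pr[A=1]\le180K\epsilon,\qquad\Pr[\chi=1,A=0]\le6400K^2\epsilon^2.$$

The first probability is twice the expected posterior variance of $Y_i$. Deleting $\tilde Y_i$ from the data can only increase it, and turns it into $g_{j-1}\le2g$. The second probability is at most $\eta+r_0$.

For the third, $\chi=1$ forces one of $Y_i,Y_i^*$ to differ from $\tilde Y_i$. The event $\{Y_i\ne\tilde Y_i,\ A=0\}$ says that the label was flipped and that $\theta_0$ errs on $x_i$. It has probability $\eta r_0$. The same holds with $Y_i^*$ in place of $Y_i$, and $2\eta r_0\le6400K^2\epsilon^2$.

Now bound $H(\chi\mid A)$ by the log-loss of the rule that assigns to $\chi=1$ the probability $1/K$ when $A=1$, and $\epsilon/2$ when $A=0$. Using $-\log(1-z)\le2z$ for $0\le z\le1/2$, we find
$$H(\chi\mid A)\le2g\Lambda+361\epsilon+\min(2g,\,6400K^2\epsilon^2)\log(2/\epsilon).$$
If $K^4\epsilon\ge1$, then $\log(2/\epsilon)\le5\Lambda$, and the last term is at most $10g\Lambda$. Otherwise it is at most $6400\,\epsilon^{3/2}\log(2/\epsilon)=O(\epsilon)$. Since $g\ge\epsilon$ and $\Lambda\ge\log2$, we get $H(\chi\mid A)\le c_1\Lambda g$ for an absolute constant $c_1$.

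Summing over the examples gives $H(Y\mid\mathcal G)\le15c_1\Lambda mg$. With $k=\lceil60c_1\Lambda m\rceil$, inequality (9) gives $g\le3\epsilon+g/2$. □

### 2.7 The lower bound

We now show that the factor $\Lambda$ is necessary, however large a constant we allow in the error.

**Theorem 6** *Let $L\ge1$ and $0<\epsilon\le\min\{1/(32n^2),\,1/(16L)\}$. For every sufficiently large $m$ there are two finite problems with $\delta_n=0$ such that, under the uniform prior,*
$$G'(m)\le\epsilon\qquad\text{and}\qquad G\!\left(\frac{\Lambda m}{1000L}\right)\ge L\epsilon.$$

**Proof:** A hypothesis is a pair $(v,\omega)$. The *key* $v$ takes $M$ values, and $\omega$ takes $M'$ values, where $M'$ will be chosen last.

An input of *type* $(a,q)$ records its type, a set $A$ containing each key independently with probability $q$, and independent Bernoulli$(a)$ bits $\xi_{v,\omega}$. The hypothesis $(v,\omega)$ gives it the label $\mathbf 1[v\in A]\,\xi_{v,\omega}$. Write $z=aq$. The probability that $j$ distinct hypotheses with $i$ distinct keys all give label 1 is
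$$a^jq^i=z\cdot z^{i-1}a^{j-i}.\tag{10}$$

*The two distributions.* Put $w=\epsilon/4$ and $\tau_*=1/(16n^2)$. For $0\le\tau\le1/2$, let "type $\tau$" mean $a=\tau_*+\tau$ and $z=2w+\tau$. Type 0 has $q=q_0:=8n^2\epsilon\le1/4$, while every type $\tau\ge\tau_*$ has $q\ge1/2$.

Lemma 12 gives nodes $\tau_l\in[\tau_*,1/2]$ and coefficients $c_l$ with $\psi(0)=\sum_lc_l\psi(\tau_l)$ for all polynomials $\psi$ of degree at most $n$. Their positive and negative parts satisfy $\sum c_l^+\le3/2$ and $\sum c_l^-\le1/2$. Choose the types as follows.

- In $P$, type $\tau_l$ has probability $wc_l^+/(2w+\tau_l)$.
- In $P'$, type $\tau_l$ has probability $wc_l^-/(2w+\tau_l)$, and type 0 has probability $1/2$.
- In both, type $(1,1/2)$ has probability $\sigma=4L\epsilon\le1/4$.

These probabilities sum to less than 1, since $w/\tau_*\le1/8$. The remainder goes to an input labeled 0 by every hypothesis.

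The factor $z^{i-1}a^{j-i}$ in (10) is a polynomial of degree $j-1$ in $\tau$. So (10) has the same average in both problems whenever $j\le n$. These averages determine the joint law of the labels of any $n$ hypotheses, and hence $\delta_n=0$.

Hypotheses with the same key are at distance at most $2w\sum c_l^+\le3w$. Hypotheses with different keys are at distance at least $\sigma/2$. Set $M=\lceil q_0^{-mw/4}\rceil$. Our assumption on $\epsilon$ gives $\log(1/q_0)\ge\Lambda/3$, so $\log M\ge m\epsilon\Lambda/48$.

*Learning in $P'$.* The number of positive examples of type 0 is binomial with mean $mw$. It exceeds $mw/2$ with probability tending to 1. The set $A$ of each such example contains the true key, and contains any other given key with probability $q_0$.

Since $Mq_0^{mw/2}\to0$, intersecting these sets identifies the key with probability tending to 1, uniformly in $M'$. A Gibbs draw has the wrong key with at most twice the failure probability of this procedure. Thus $G'(m)\le3w+o(1)\le\epsilon$.

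*Learning in $P$.* Let $m_1=\lfloor\Lambda m/(1000L)\rfloor$. Given the inputs and the key, the label vector is distributed as the empirical law of $M'$ independent vectors, one for each $\omega$. Let $M'\to\infty$. By the law of large numbers, the joint law of key and sample comes within $o(1)$ in total variation of a model in which each label is a fresh Bernoulli$(a\mathbf 1[v\in A])$ variable.

In that model, the information about $v$ is at most $m_1$ times the mean divergence of the label law from Bernoulli$(z)$. For a type with $q\ge1/2$, this mean is at most
$$qa\log(1/q)-(1-q)\log(1-z)\le z\log2+z\le2z.$$
Averaging over the types of $P$ gives at most $3w+\sigma\le2\sigma$. The total information is therefore at most $2\sigma m_1\le0.4\log M$.

By Fano's inequality, for large $m$ and then large $M'$, every estimate of the key fails with probability at least $1/2$. Hence $G(m_1)\ge\sigma/4=L\epsilon$. □

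The intersection procedure works for every teacher, and $R\ge G/2$, so the same separation holds for minimax error. Taking $\epsilon$ to be a small multiple of $1/n^2$ shows that the additive term in Theorem 1 cannot be made $o(1/n^2)$. This remains so if both factors $1+\gamma$ are replaced by large constants.

### 2.8 The integer moments

The replica method goes on to integrate the agreement probabilities as in (1), and continues the exponential growth rates of the moments to noninteger $n$. It has long been known that such a continuation can fail [9]. In our setting, the integration can discard the learning curve altogether.

**Theorem 7** *Let $P_N$ be any sequence of problems with $2^N$ hypotheses and the uniform prior. There is a sequence of finite problems $P_N^+$, also with uniform priors, such that:*

1. *For each fixed $n$, the $n$th moments of the size of the version space in the two problems agree up to a factor polynomial in $N$, uniformly in $m$.*
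2. *The Gibbs error of $P_N^+$ at $m=\alpha N$ tends to $1/2$ for $\alpha<1$ and to $0$ for $\alpha>1$.*

**Proof:** Add $N2^N$ new hypotheses whose labels are independent fair coins appended to the input. Let $Z$ be the size of the version space in $P_N$, and put
$$\Sigma_i=\sum_{\Theta_N^i}a_i^m=2^N\,\mathbf EZ^{i-1}.$$
We have $Z\ge1$. We also have $\mathbf EZ\ge2^{N-m}$, by the Cauchy–Schwarz inequality over the $2^m$ labelings. Since $\mathbf EZ^i\ge\mathbf EZ^{i-1}\,\mathbf EZ$, it follows that $\Sigma_{i+1}\ge\max(1,2^{N-m})\Sigma_i$.

Classify the $n$-tuples of $P_N^+$ by the positions of their old entries and the equalities among their new entries. There are at most $(n+1)^n$ classes. A class with $i\ge1$ old entries and $j$ distinct new ones contributes at most
$$(N2^N)^j2^{-jm}\Sigma_i\le N^j\Sigma_{i+j}\le N^n\Sigma_n.$$
If $i=0$, the contribution is at most $N^j2^{(N-m)(j-1)}\Sigma_1$, which obeys the same bound. Thus $\Sigma_n\le\Sigma_n^+\le(n+1)^nN^n\Sigma_n$, and the first claim follows.

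With probability tending to 1 the teacher is new, and then every other hypothesis has error $1/2$. A Gibbs draw equals the teacher with probability at most $2^{m-N}$, which settles $\alpha<1$. For $\alpha>1$ and a new teacher, the expected number of other consistent hypotheses is at most $(N+1)2^{N-m}\to0$. □

The curve of the Ising perceptron is not this step function. So no rule that uses only the growth rates of the moments can be correct for all classes.

## 3 The Unrealizable Case

### 3.1 Random label noise

When the labels are already noisy, far fewer replicas are needed. Let both problems have noise rate $\eta\in(0,1/2)$, and write $G_\eta$ for the mean distance between the teacher and a posterior draw.

Put $b=1-2\eta$ and let $n$ be even. Let $T_n$ be the Chebyshev polynomial, and let $\lambda=T_n(1/b)$. Then
$$Q(p)=\frac{4b^2}{1-b^2u^2}\left(1-\frac{T_n(u)}\lambda\right)$$
is a symmetric polynomial of degree $n-2$, since the second factor vanishes at $u=\pm1/b$. For $|u|\le1$ that factor lies between $1-1/\lambda$ and $1+1/\lambda$.

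Suppose $\delta_n=0$. By (7) and (8), an example of $P$ reduces any variance by at least $(\lambda-1)/(\lambda+1)$ times as much as an example of $P'$. It is thus at least as useful as an example of $P'$ that is withheld with probability $\zeta=2/(\lambda+1)$. Finally, $\lambda=\cosh(ns)$, where $s\ge\tanh s=\sqrt{1-b^2}\ge\sqrt{2\eta}$. Exchanging examples as before, we obtain:

**Theorem 8** *If $n$ is even and $\delta_n=0$, then for every prior and every $m$,*
$$G_\eta(m)\le\mathbf E\,G'_\eta\big(\mathrm{Bin}(m,1-\zeta)\big),\qquad\text{where }\zeta\le4e^{-n\sqrt{2\eta}}.$$

There is no additive term, so the comparison holds at all error levels.

### 3.2 Empirical error minimization

We turn to the setting of [7]. The class is finite, there is no prior, and labeled examples come from an arbitrary distribution. The relevant statistic is the probability that $n$ given hypotheses are all correct. For a realizable target this is $a_{n+1}$ with the target as one argument. In this subsection and the next, $\delta_n$ is the largest difference between these probabilities in the two problems. The realizable bound of [7] uses only their values for a single hypothesis.

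For a nonempty set $F$ of hypotheses, such as an error shell, let $E_F(m)$ be the expected minimum training error over $F$. The next proof follows the smoothing argument of [13].

**Theorem 9** *For every $F$ and $m\ge1$,*
$$|E_F(m)-E'_F(m)|\le\frac2{\log n}\left(\frac{\log|F|}m+e^{-\sqrt n}\right)+C_n\delta_n.$$

**Proof:** Let $\beta=\frac12\log n$ and $Z=\sum_{\theta\in F}e^{-\beta L(\theta)}$, where $L(\theta)$ is the number of training mistakes. Then
$$0\le\mathbf E\log Z+\beta mE_F(m)\le\log|F|.$$
Adding one example changes $\log Z$ by
$$\log\big(1-(1-n^{-1/2})p\big)=-\sum_{j\ge1}(1-n^{-1/2})^j\,\frac{p^j}j,$$
where $p$ is the fraction of the current weight held by hypotheses that err on it.

Given the other examples, the sum of the first $n$ terms has the same mean in both problems, up to $C_n\delta_n$. The remainder lies in $[-e^{-\sqrt n},0]$. Exchanging the $m$ examples gives
$$|\mathbf E\log Z-\mathbf E\log Z'|\le m(e^{-\sqrt n}+C_n\delta_n).$$
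Combine this with the first display and divide by $\beta m$. □

Call a hypothesis a *$\tau$-minimizer* if its training error is within $\tau$ of the minimum.

**Corollary 10** *Let $m=m(N)\to\infty$ with $\log|\Theta_N|=O(m)$, and let $\delta_n\to0$ for every $n$. Fix $\tau>0$. Suppose that, with probability tending to 1, every $\tau$-minimizer in $P'_N$ has generalization error at most $\epsilon$. Then, with probability tending to 1, every $(\tau/2)$-minimizer in $P_N$ has generalization error at most $\epsilon+o(1)$.*

**Proof:** Let $F$ be the set of hypotheses of error above $\epsilon$ in $P'_N$. We may assume it is nonempty. By the bounded differences inequality, the minimum training errors over $F$ and over $\Theta_N$ are within $o(1)$ of their means, with probability tending to 1. So the assumption gives $E_F'-E'_{\Theta_N}\ge\tau-o(1)$.

Theorem 9 transfers this inequality to $P_N$. Concentration then excludes $F$ from the $(\tau/2)$-minimizers. Generalization errors in the two problems differ by at most $\delta_2\to0$. □

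### 3.3 The need for a tolerance

The rate $1/\log n$ in Theorem 9 is optimal, and no finite $n$ controls exact minimizers. To see this, take a target together with a set $F$ of $\lceil e^N\rceil$ other hypotheses, and let $m=N$. On an input of type $\tau$, let each member of $F$ be correct independently with probability $\tau$.

Put $w=1/(6\log(16n^2))$, and take $\tau_l,c_l$ from Lemma 12. In $P$, type $\tau_l$ has probability $wc_l^+$. In $P'$, it has probability $wc_l^-$, and type 0 has probability $w$. All remaining inputs have type $1/2$. Lemma 12 gives $\delta_n=0$, and every member of $F$ has error at least $1/2$.

In $P'$, every member of $F$ errs on every input of type 0. So $E_F'\ge w$, and with probability tending to 1 only the target is consistent.

In $P$, the members of $F$ survive independently given the types. With probability tending to 1, their common survival probability is at least
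$$\exp\left(-N\left(\log2+\tfrac32w\log(16n^2)+o(1)\right)\right)\ge e^{-0.95N}.$$
So with probability tending to 1, some hypothesis of error at least $1/2$ is consistent, and $E_F\to0$.

## 4 Conclusion

We have measured how much a universal theory of learning curves must know about a problem. For Gibbs and optimal learning at error $\epsilon$, agreement probabilities of order about $\epsilon^{-1/2}$ are necessary and sufficient for tightness up to constants. In the thermodynamic limit, those of fixed order determine the curves exactly. Once a curve has been established for one model, it holds for every replica equivalent model.

Several questions remain.

- **Computing the curve.** We have not shown how to extract the curve from the agreement probabilities, other than by solving some problem that has them. In particular, we have not justified any replica ansatz.
- **Homogeneous classes.** The construction of Theorem 7 joins two unrelated classes. Do the growth rates of the numbers of $n$-tuples with given agreement probabilities determine the curve, if the class is sufficiently symmetric?
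- **Rates for the Bayes error.** For Bayes and minimax errors, Theorem 2 is exact but gives no rate, while Theorem 1 gives a rate but loses a factor of 2. The best rate with leading constant 1 is open.

## A Technical Appendix

The scale $1/n^2$ is the resolution of polynomials of degree $n$ near the end of an interval. The approximation rate for entropy is classical, and its pairing with moment matching is familiar from entropy estimation [18]. We prove the versions used above.

### A.1 Polynomial approximations

**Lemma 11** *Let $n\ge2$.*

*(a) There is a symmetric polynomial $\varphi$ of degree at most $n$ with $0\le\mathcal H-\varphi\le40/n^2$ on $[0,1]$.*

*(b) There are a symmetric polynomial $Q$ of degree at most $n-2$ and a number $b\in(0,1)$, with $(1-b)/2\le20/n^2$, such that*
$$\frac{4b^2}{1-b^2u^2}\le Q(p)\le\frac4{1-u^2}\qquad(0<p<1).$$

**Proof:** Write $u=\cos t$, so that $4p(1-p)=\sin^2t$, and put
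$$F_\ell(p)=\left(\frac{\sin\ell t}{\ell\sin t}\right)^2.$$
This is a symmetric polynomial of degree $2\ell-2$. It takes values in $[0,1]$ for $p\in[0,1]$, and equals 1 at both endpoints.

(a) Let $\ell=\lfloor n/4\rfloor+1$. Define $\varphi$ by $\varphi(0)=\varphi(1)=0$ and $\varphi''=-(1-F_\ell^2)/(p(1-p))$. It is a symmetric polynomial of degree at most $4\ell-4\le n$. Since $\mathcal H''=-1/(p(1-p))$,
$$\mathcal H(p)-\varphi(p)=\int_0^1\frac{\min(p,s)(1-\max(p,s))}{s(1-s)}F_\ell(s)^2\,ds.$$
The fraction lies in $[0,1]$. So the difference is nonnegative and at most
$$\int_0^{\pi/2}F_\ell^2\sin t\,dt\le\int_0^\infty\min\left\{1,\Big(\frac\pi{2\ell t}\Big)^4\right\}t\,dt=\frac{\pi^2}{4\ell^2}\le\frac{40}{n^2}.$$

(b) Let $\ell=\lfloor n/2\rfloor+1\ge2$ and $Q=(1-F_\ell)/(p(1-p))$. Its degree is $2\ell-4\le n-2$, and the upper bound is immediate.

For the lower bound, use the identity
$$\ell^2\csc^2\ell t=\sum_{j=0}^{\ell-1}\csc^2(t+j\pi/\ell).$$
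Two of the angles on the right lie within $\pi/\ell$ of a multiple of $\pi$, and at least one of these has $j\ne0$. With $\kappa=\ell^2/\pi^2$, this gives $F_\ell\le1/(1+\kappa\sin^2t)$. Therefore
$$Q\ge\frac{4\kappa}{1+\kappa(1-u^2)}=\frac{4b^2}{1-b^2u^2},\qquad b^2=\frac\kappa{1+\kappa}.$$
Finally, $(1-b)/2\le(1-b^2)/2\le1/(2\kappa)\le20/n^2$. □

### A.2 Matching moments

**Lemma 12** *Let $\tau_*=1/(16n^2)$. There are nodes $\tau_0,\dots,\tau_n\in[\tau_*,1/2]$ and coefficients $c_l$ with $\psi(0)=\sum_lc_l\psi(\tau_l)$ for every polynomial $\psi$ of degree at most $n$. They satisfy $\sum c_l=1$ and $\sum|c_l|\le2$.*

**Proof:** Take the $n+1$ extremal points of the Chebyshev polynomial $T_n$ transported to $[\tau_*,1/2]$. Let $c_l$ be the values at 0 of the Lagrange basis polynomials. The interpolation formula gives the identity, and $\psi=1$ gives $\sum c_l=1$.

Since 0 lies outside the interval, the $c_l$ alternate in sign. So do the values $\pm1$ of the Chebyshev polynomial at the nodes. Hence
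$$\sum_l|c_l|=T_n\!\left(1+\frac{2\tau_*}{1/2-\tau_*}\right)\le T_n(1+8\tau_*)\le\cosh(4n\sqrt{\tau_*})=\cosh1<2.\qquad\square$$
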